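# On inferrable sequences which compute no random sequence

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that an algorithm finds shortest descriptions for all the initial segments of an infinite sequence. This paper asks how much randomness such a sequence must contain.

Consider an archivist who receives an unending stream of readings and compresses the record each day with a fixed program. Her files never exceed the shortest possible length by more than a constant. The usual explanation for such success is that she has the right statistical model: the readings are a typical outcome of a computable probability law. Unless they are themselves computable, they can then be converted effectively into fair coin tosses. We will see that she can succeed even when no such explanation and no such conversion exist.

The problem was formulated by Daley [1]. Write $x^n=x(1)\cdots x(n)$, and let $Km$ denote monotonic complexity. An *inference device* is a total recursive function $\psi$ such that $\psi(w)$ is a description of $w$ for every string $w$. The class of *inferrable* sequences is

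$$\mathcal O^m=\{x\mid \text{for some device }\psi,\ \exists c\,\forall n\ \ |\psi(x^n)|\le Km(x^n)+c\}.$$

Daley showed that $\mathcal O^m$ contains a class $\mathscr P^m$ which, by work of Levin and Schnorr, consists of the sequences that are Martin-Löf random for some computable measure [1, Section 3]. He expected the inclusion to be proper. He also asked what randomness properties hold in a class $\tilde{\mathcal O}^m\supseteq\mathcal O^m$, and how that class is related to Schnorr randomness.

Our main result, proved in Section 2, is that **some member of $\mathcal O^m$ has minimal Turing degree, and computes no non-recursive sequence which is Martin-Löf or Schnorr random for any computable measure**. Thus $\mathcal O^m$ exceeds $\mathscr P^m$ even up to Turing equivalence. The example comes from a measure whose values are all computable to within a factor $1\pm\varepsilon$.

In Section 3 we show that the example is extremal in two respects. First, every non-recursive $x\in\mathcal O^m$ computes, for each unbounded non-decreasing recursive $g$, a sequence $y$ with $Km(y^n)\ge n-g(n)$ for all large $n$. The example shows that $g$ cannot be replaced by a constant. Second, if an atomless measure of full support is computable to within a constant factor, then almost every sequence does compute a Martin-Löf random sequence. In Section 4 we turn to Daley's classes $\mathcal O$ and $\mathcal O^*$, which use non-monotonic programs. The degrees of their non-recursive members are exactly the PA degrees.

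For computable measures, the conversion into coin tosses is due to Levin and Kautz [16, 8]. On the negative side, Greenberg and Miller [5] constructed a sequence of effective Hausdorff dimension 1 which computes no Martin-Löf random sequence. Kumabe and Lewis [11] constructed a diagonally non-recursive function of minimal degree. Their result was strengthened in [9, 13], and the recent preprint [17] obtains minimal degrees of effective dimension 1 relative to any oracle. These theorems bound complexity from below. Our additional requirement is that one total algorithm attain the complexity of every initial segment to within a constant. In place of the bushy trees of those papers we use small biases. The idea of defeating an extractor by a small bias goes back to Santha and Vazirani [15]. Their sources have a fresh uncertainty at each digit, whereas here the uncertainty in the probability of a whole string must stay bounded.

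We now fix notation. Let $\mathscr F$ be the set of unbounded non-decreasing total recursive functions. We write $u\sqsubseteq w$ when $u$ is an initial segment of $w$, $\Lambda$ for the empty string, and $[w]$ for the set of sequences extending $w$. An *antichain* is a set of pairwise incomparable strings. Logarithms have base 2.

A *monotonic system* is a recursively enumerable set of pairs $(\pi,w)$ in which comparable programs $\pi$ have comparable outputs $w$. A program $\pi$ *describes* $w$ if the system contains some $(\pi',w')$ with $\pi'\sqsubseteq\pi$ and $w\sqsubseteq w'$. We fix an optimal system and let $Km(w)$ be the least length of a description of $w$. This is the standard form of Levin's complexity [12], to which [1] refers. If $F$ is recursive and $Km\le F$, a search gives a device with $|\psi|\le F$. Hence $\mathcal O^m$ does not depend on the optimal system.

Measures are probability measures on the infinite binary sequences, $\mu(w)$ abbreviates $\mu([w])$, and $\lambda$ is the uniform measure. We call $\mu$ *approximately recursive* if there are a recursive function $p$ with positive rational values and an integer $D$ such that

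$$\forall w\quad p(w)\le\mu(w)\le D\,p(w).\tag{1.1}$$

A Martin-Löf test for a computable measure $\nu$ is a uniformly effectively open sequence $U_k$ with $\nu(U_k)\le2^{-k}$. It is a Schnorr test if the numbers $\nu(U_k)$ are uniformly computable. A sequence is random in the corresponding sense if it lies outside $\bigcap_k U_k$ for every such test. When no measure is named, $\lambda$ is meant.

A Turing functional is *total* if it produces an infinite binary sequence from every oracle. A non-recursive $x$ has *minimal degree* if every non-recursive $y\le_T x$ computes $x$. It is *hyperimmune-free* if every total function recursive in $x$ is bounded by a recursive function. The following standard results can be found in [2].

**Theorem 1.1.** (a) *For every antichain $A$, $\sum_{w\in A}2^{-Km(w)}\le1$.*

(b) *If pairs $(w_k,l_k)$ are enumerated effectively and $\sum_k2^{-l_k}\le1$, then $Km(w_k)\le l_k+O(1)$.*

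(c) *$x$ is recursive if and only if $Km(x^n)$ is bounded, and Martin-Löf random if and only if $Km(x^n)\ge n-O(1)$.*

**Theorem 1.2.** (a) (Levin, Kautz) *A non-recursive sequence which is Martin-Löf random for a computable measure is Turing equivalent to a Martin-Löf random sequence.*

(b) (van Lambalgen) *The even and odd halves of a Martin-Löf random sequence are Martin-Löf random and Turing incomparable.*

**Theorem 1.3.** (a) (Jockusch and Soare [7]) *Every non-empty $\Pi^0_1$ class has a hyperimmune-free member.*

(b) *If $x$ is hyperimmune-free and $y\le_Tx$, then $y=\Gamma(x)$ for some total functional $\Gamma$.*

## 2. Inferrable sequences and their degrees of unsolvability

We begin by showing that an inference device needs only approximate probabilities. The proof treats coding as storage allocation, as in Gács [4].

**Lemma 2.1.** *If $\mu$ is atomless and approximately recursive, there is a device $\psi$ with $|\psi(w)|\le-\log\mu(w)+O(1)$ for all $w$.*

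**Proof.** Take $p$ and $D$ as in (1.1), and put $F(w)=\lceil-\log p(w)\rceil$. Then $2^{-F(w)}\le\mu(w)$, and it suffices to prove $Km\le F+O(1)$.

Given $k$, we can find an $n$ such that $Dp(w)<2^{-k}$ for all $w$ of length $n$. Such an $n$ exists by compactness, since $\mu$ is atomless. All strings of length at least $n$ then have $F>k$. We can therefore list all strings effectively in order of non-decreasing $F$.

We treat the strings in this order, maintaining a labelling by strings of all programs of some current length. Initially the empty program has label $\Lambda$. Let $\ell(v)$ be the fraction of current programs whose labels extend $v$. We preserve the condition

$$\forall v\quad \ell(v)\le\mu(v).\tag{2.1}$$

To treat $w$, first replace each program by all its extensions of length $F(w)$, which inherit its label. If some label extends $w$, do nothing more.

Otherwise, call a string a *side string* if it is obtained by changing the last digit of a non-empty initial segment of $w$. By (2.1), the fraction of labels extending side strings is at most $1-\mu(w)<1$. So some label is a proper initial segment of $w$. Choose a program with the longest such label $u$, and relabel it $w$.

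This changes $\ell(v)$ only when $u\sqsubset v\sqsubseteq w$. For such a $v$, the choice of $u$ implies that every other label extending $v$ extends a side string $v'\sqsupseteq v$. Summing over these side strings gives

$$\ell(v)\le 2^{-F(w)}+\sum_{v'}\mu(v')\le\mu(w)+\sum_{v'}\mu(v')=\mu(v).$$

Thus (2.1) is preserved. Since labels are only ever extended, the pairs (program, label) which occur form a monotonic system. In it, each $w$ has a description of length $F(w)$. □

**Theorem 2.1.** *Let $g\in\mathscr F$ and let $0<\varepsilon\le\frac12$ be rational. There exist an atomless measure $\mu$, a recursive function $p$ with positive rational values satisfying*

$$\forall w\quad(1-\varepsilon)p(w)\le\mu(w)\le(1+\varepsilon)p(w),\tag{2.2}$$

*and a $\Pi^0_1$ class $\mathscr Q$ with $\mu(\mathscr Q)\ge\frac12$, such that every $x\in\mathscr Q$ has the following properties.*

(a) *$x$ is a non-recursive member of $\mathcal O^m$, and $Km(x^n)\ge n-g(n)-3$ for all $n$.*

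(b) *No total functional maps $x$ to a Martin-Löf random sequence.*

(c) *If $x$ is hyperimmune-free, then $x$ has minimal degree.*

We first describe the idea. To make $\Gamma(x)$ compute $x(j)$, we find a nearly unbiased bit of information about $\Gamma(x)$ and alter the measure so that this bit leans slightly towards $x(j)$. After many repetitions a majority vote recovers $x(j)$. Each functional will disturb an announced value $p(w)$ at most once, which gives (2.2). Different functionals might cancel one another's biases. We prevent this by using our freedom to choose the sign of each bias, following the method of conditional expectations [3].

We now give the construction. We may assume that $g(n)\le n/2$. Let $\Gamma_1,\Gamma_2,\ldots$ list the Turing functionals. For $e,j\ge1$ put

$$\theta_e=\varepsilon2^{-e-3},\qquad \chi_j(x)=2x(j)-1,$$

and let $N(e,j)$ be the least odd $N$ such that $(1-\theta_e^2)^{N/2}\le4^{-e-j-1}$.

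At the start of stage $s$ we have a measure $\mu_s$ whose density with respect to $\lambda$ takes positive rational values and depends only on $x^s$. Each index $e$ has a *base* $b_e$ and a *current digit* $j_e\le b_e$. Each pair $(e,j)$ has a finite list of signals, defined below, and a positive function $W_{e,j}$ on sequences. Initially $\mu_0=\lambda$, $b_e=e$, $j_e=1$, the lists are empty, and $W_{e,j}=1$.

Say that *$m$ digits of $\Gamma_e$ are determined at stage $s$* if, for every oracle, $\Gamma_e$ produces its first $m$ digits within $s$ steps, reading only the first $s$ digits of the oracle. For such an $m\le s$ and a function $\beta:\{0,1\}^m\to\{-1,1\}$, write

$$B(x)=\beta(\Gamma_e(x)^m),\qquad \bar B(x)=\mathbf E_{\mu_s}[\,B\mid x^{b_e}\,].$$

We call $\beta$ a *signal* for $e$ if $|\bar B|\le\theta_e/2$ everywhere. In that case $-\beta$ is also a signal. The index $e$ is *ready* if $b_e<s$ and it has a signal. Readiness is decidable, and only indices $e<s$ can be ready.

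*Stage $s$* ($s=0,1,\ldots$). If no index is ready, or if $g(s)$ actions have already been taken, put $\mu_{s+1}=\mu_s$. Otherwise choose the ready $e$ with least base, taking the least index in a tie. Put $j=j_e$ and

$$V=\sum_{(e',j')\ne(e,j)}2^{-e'-j'}W_{e',j'}.$$

The index $e$ *acts* as follows.

(i) Take the first signal $\beta$ for $e$. Replacing it by $-\beta$ if necessary, arrange that $\int V\chi_j(B-\bar B)\,d\mu_s\le0$.

(ii) Define

$$d\mu_{s+1}=\bigl(1+2\theta_e\chi_j(B-\bar B)\bigr)\,d\mu_s.\tag{2.3}$$

(iii) Append $\beta$ to the list of $(e,j)$, and divide $W_{e,j}$ by $1+\theta_e\chi_jB$.

(iv) Set $b_e=s$. If the list now has $N(e,j)$ entries, declare it *complete* and increase $j_e$ by one.

All but finitely many of the functions $W$ equal 1, so the calculations can be done exactly in rational arithmetic. Let $b$ be the base of $e$ before the action. Since $j\le b$, the factor in (2.3) has conditional mean 1 given $x^b$. Hence $\mu_{s+1}$ is a probability measure which agrees with $\mu_s$ on strings of length at most $b$. The factor lies between $1-4\theta_e$ and $1+4\theta_e$.

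Put $p(w)=\mu_{|w|}(w)$.

**Lemma 2.2.** *The limits $\mu(w)=\lim_s\mu_s(w)$ define an atomless measure satisfying (2.2). Moreover, $p(w)\le2^{g(|w|)-|w|}$.*

**Proof.** Let $|w|=n$. The first action of $e$ at a stage $s\ge n$ makes $b_e\ge n$, so its later actions leave the measure of $[w]$ unchanged. From stage $n$ onwards, each $e$ therefore contributes at most one factor, lying in $[1-4\theta_e,1+4\theta_e]$. Since $\sum_e4\theta_e=\varepsilon/2$, the product converges to a number between $1-\varepsilon/2$ and $\exp(\varepsilon/2)\le1+\varepsilon$. Additivity passes to the limit.

At most $g(n)$ actions precede stage $n$, and each multiplies the density by at most 2. This gives the bound on $p$. Since $g(n)\le n/2$, it also shows that $\mu$ is atomless. □

In particular, if $A$ is a union of cylinders of length $s$, then

$$\tfrac12\mu(A)\le\mu_s(A)\le2\mu(A).\tag{2.4}$$

If the list of $(e,j)$ is completed, let $B_1,\ldots,B_N$ be the functions associated with its signals, and put

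$$E_{e,j}=\Bigl\{x\Bigm|\chi_j(x)\sum_{i\le N}B_i(x)<0\Bigr\}.$$

This is the clopen set on which the majority vote gives the wrong value of $x(j)$. Let $E$ be the union of these sets over all completed lists. It is effectively open.

**Lemma 2.3.** $\mu(E)\le\frac14$.

**Proof.** Using the functions $W_{e,j}$ as they stand at the start of stage $s$, put

$$Z_s=\sum_{e,j\ge1}2^{-e-j}\int W_{e,j}\,d\mu_s.$$

Then $Z_0=1$. We claim that $Z_{s+1}\le Z_s$.

Suppose that $e$ acts at stage $s$, with digit $j$ and old base $b$, and write $\theta=\theta_e$. By (i), the sum of the terms other than $(e,j)$ does not increase. For the remaining term, (2.3) gives

$$\mathbf E_{\mu_{s+1}}[\,\chi_jB\mid x^b\,]=\chi_j\bar B+2\theta(1-\bar B^2)\ge-\frac\theta2+\frac{3\theta}2=\theta.$$

It follows that

$$\frac1{1+\theta\chi_jB}=\frac{1-\theta\chi_jB}{1-\theta^2}$$

has conditional mean at most 1 under $\mu_{s+1}$. The old function $W_{e,j}$ depends only on $x^b$, because all earlier actions of $e$ took place at stages at most $b$. The two measures agree on strings of length $b$. So the term $(e,j)$ does not increase either, and the claim follows.

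Now suppose that the list of $(e,j)$ is complete, with $N=N(e,j)$ entries. On $E_{e,j}$, fewer than half of the numbers $\chi_jB_i$ are positive, so

$$W_{e,j}=\prod_{i\le N}(1+\theta_e\chi_jB_i)^{-1}\ge(1-\theta_e^2)^{-N/2}\ge4^{e+j+1}.$$

Since $Z_s\le1$, we have $\mu_s(E_{e,j})\le2^{-e-j-2}$ at all later stages. The set is clopen, so the same bound holds for $\mu$. Summing over $e$ and $j$ completes the proof. □

**Lemma 2.4.** *Let $\Gamma$ be total, and suppose that $\mu(\Gamma^{-1}\{y\})=0$ for every sequence $y$. Then $x\le_T\Gamma(x)$ for every $x\notin E$.*

**Proof.** Let $\Gamma=\Gamma_e$. We show that $e$ acts infinitely often. Suppose not, and let $b$ be its final base. Put

$$\rho=\min_{|u|=b}\mu(u)>0,\qquad\alpha_m=\max_{|v|=m}\mu(\Gamma^{-1}[v]).$$

By the hypothesis and König's lemma, $\alpha_m\to0$. Fix $m$ with $2^{b+2}\alpha_m/\rho\le\theta_e^2/4$. By compactness, $m$ digits of $\Gamma$ are determined at every sufficiently large stage $s$. At such a stage, for $|u|=b$ and $|v|=m$, put

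$$a_{u,v}=\frac{\mu_s([u]\cap\Gamma^{-1}[v])}{\mu_s(u)}.$$

Then $\sum_va_{u,v}=1$, and $a_{u,v}\le4\alpha_m/\rho$ by (2.4). If the signs $\beta(v)$ are chosen independently and uniformly, then

$$\mathbf E\sum_u\Bigl(\sum_va_{u,v}\beta(v)\Bigr)^2=\sum_{u,v}a_{u,v}^2\le\frac{2^{b+2}\alpha_m}{\rho}\le\frac{\theta_e^2}4.$$

Some choice of $\beta$ is therefore a signal, and $e$ is ready at all large stages.

Since $g$ is unbounded, infinitely many actions are taken. Every sufficiently late action is taken by an index with base at most $b$. Such an index is itself at most $b$, and one action after stage $b$ raises its base above $b$ permanently. This is a contradiction.

Hence every list $(e,j)$ is completed. Given $\Gamma(x)$ and $j$, run the construction until this happens, evaluate the listed signals on $\Gamma(x)$, and take the majority. For $x\notin E$ the result is $\chi_j(x)$. □

It remains to deal with functionals whose image measures have atoms. For a total $\Gamma$, put $\nu(v)=\mu(\Gamma^{-1}[v])$ and $q(v)=\mu_s(\Gamma^{-1}[v])$, where $s$ is the first stage at which $|v|$ digits of $\Gamma$ are determined. Then $q$ is recursive, and by (2.4)

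$$\tfrac12\nu(v)\le q(v)\le2\nu(v).\tag{2.5}$$

**Lemma 2.5.** *Let $\Gamma$ be total, $x\notin E$ and $y=\Gamma(x)$. If there is a recursive $h$ with $\nu(y^{h(k)})\le2^{-k}$ for all $k$, then $x\le_Ty$.*

**Proof.** Let $T$ be the recursive tree of strings $v$ such that $q(v^{h(k)})\le2^{1-k}$ whenever $k\le|v|$ and $h(k)\le|v|$. By (2.5), $y$ is a path of $T$, and no path of $T$ is an atom of $\nu$. Define a total functional $\Delta$ by

$$\Delta(z)(m)=\begin{cases}\Gamma(z)(m),&\text{if }\Gamma(z)^m\in T,\\ z(m),&\text{otherwise.}\end{cases}$$

If $\Gamma(z)$ is a path of $T$, then $\Delta(z)=\Gamma(z)$. Otherwise $\Delta(z)$ differs from $z$ in finitely many places. Each set $\Delta^{-1}\{y'\}$ is thus contained in the union of a $\mu$-null set and a countable set, and so is $\mu$-null. Since $\Delta(x)=y$, Lemma 2.4 applies. □

**Proof of Theorem 2.1.** Define the $\Pi^0_1$ class

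$$\mathscr Q=\{x\notin E\mid\forall n\ \ 2^{-Km(x^n)}\le8p(x^n)\}.$$

The minimal strings $w$ violating the inequality form an antichain, and each satisfies $\mu(w)\le2p(w)<\frac14 2^{-Km(w)}$. By Theorem 1.1(a) and Lemma 2.3, $\mu(\mathscr Q)\ge\frac12$. Let $x\in\mathscr Q$.

(a) We have $Km(x^n)\ge-\log p(x^n)-3$. With (2.2) and Lemma 2.1, this gives $x\in\mathcal O^m$. With Lemma 2.2, it gives $Km(x^n)\ge n-g(n)-3\ge n/2-3$, so $x$ is non-recursive.

(b) Suppose that a total functional maps $x$ to a Martin-Löf random $z$. The even half $y$ of $z$ is Martin-Löf random and equals $\Gamma(x)$ for a total $\Gamma$. By (2.5), the sets

$$U_d=\bigcup\{[v]\mid q(v)>2^{d+1-|v|}\}$$

satisfy $\lambda(U_d)\le2^{-d}$, and so form a Martin-Löf test. Hence for some $d$ we have $\nu(y^m)\le2^{d+2-m}$ for all $m$. By Lemma 2.5, $y$ computes $x$, and therefore computes the odd half of $z$. This contradicts Theorem 1.2(b).

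(c) Let $y\le_Tx$ be non-recursive. By Theorem 1.3(b), $y=\Gamma(x)$ for a total $\Gamma$.

Suppose that $y$ is an atom of $\nu$. Then for some rational $\eta>0$ it is a path of the recursive tree of strings all of whose initial segments have $q\ge\eta$. This tree has at most $2/\eta$ strings of each length. Its paths are therefore isolated, hence recursive, which is a contradiction.

So for each $k$ there is a least $m$ with $q(y^m)\le2^{-k-1}$. This function of $k$ is recursive in $x$, and is therefore bounded by a recursive $h$. Then $\nu(y^{h(k)})\le2^{-k}$, and Lemma 2.5 gives $x\le_Ty$. □

**Theorem 2.2.** *There is an $x\in\mathcal O^m$ of minimal degree such that no non-recursive $y\le_Tx$ is Martin-Löf random or Schnorr random for any computable measure.*

**Proof.** Take a hyperimmune-free $x\in\mathscr Q$. Let $y\le_Tx$ be non-recursive, and let $\nu$ be any computable measure. The degree of $y$ is minimal, so by Theorem 1.2 there is a Martin-Löf test $(U_k)$ for $\nu$ with $y\in\bigcap_kU_k$.

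We finish with a familiar truncation (compare [14]). The stage at which an initial segment of $y$ is enumerated into $U_k$ is recursive in $x$, and so has a recursive bound. Stopping the enumeration at this bound gives a recursive sequence of clopen sets containing $y$. Their measures are uniformly computable, so they form a Schnorr test. □

In particular, the degree of $x$ contains no member of $\mathscr P^m$. Since $\mathcal O^m\subseteq\tilde{\mathcal O}^m$, membership in $\tilde{\mathcal O}^m$ does not imply Schnorr randomness for any computable measure, even up to Turing equivalence.

## 3. Inferrable sequences and their randomness

We now show that Theorem 2.2 cannot be pushed further in two natural directions. The first result says that every non-recursive inferrable sequence computes sequences which miss the criterion of Theorem 1.1(c) by an arbitrarily slowly growing recursive amount.

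**Theorem 3.1.** *Let $x\in\mathcal O^m$ be non-recursive and let $g\in\mathscr F$. There is a $y\le_Tx$ such that $Km(y^n)\ge n-g(n)$ for all sufficiently large $n$.*

**Proof.** Let $\psi$ witness $x\in\mathcal O^m$, and put $F(w)=|\psi(w)|$. The *weight* of a set $A$ of strings is $\sum_{w\in A}2^{-F(w)}$. Antichains have weight at most 1. We use the following observation twice.

(∗) *If the sets $A_i$, $i\ge1$, are uniformly recursively enumerable and have weight at most $4^{-i}$, then only finitely many of them contain an initial segment of $x$.*

Indeed, Theorem 1.1(b) gives $Km(w)\le F(w)-i+O(1)$ for $w\in A_i$, whereas $F-Km$ is bounded along $x$.

Choose a recursive sequence $0=n_0<n_1<\cdots$ with $g(n_i)\ge(i+1)^3$ for $i\ge1$, and put $m_i=n_i-n_{i-1}$. Let $L_0=\{\Lambda\}$. The *children* of $w\in L_{i-1}$ are its minimal extensions $v$ with $F(v)\ge F(w)+m_i$, and $L_i$ is the set of all these children. The $L_i$ are uniformly recursive antichains. Since $x$ is non-recursive, $F(x^n)\to\infty$, so $x$ has an initial segment $w_i$ in each $L_i$.

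Consider the strings $w\in L_{i-1}$ whose children have weight greater than $4^i2^{-F(w)}$. They can be enumerated uniformly in $i$. Their total weight is at most $4^{-i}$, because $L_i$ has weight at most 1. By (∗), there is an integer $d\ge0$ such that, for every $i\ge1$, the children of $w_{i-1}$ have weight at most $2^{d+2i-F(w_{i-1})}$.

For each $w\in L_{i-1}$, enumerate its children, and label them for as long as their total weight stays at most $2^{d+2i-F(w)}$. Give each child a label in $\{0,1\}^{m_i}$ which so far carries the least weight among the children of $w$. Just before an assignment, that label carries at most $2^{d+2i-F(w)-m_i}$. The child adds at most $2^{-F(w)-m_i}$. So no label ever carries more than

$$2^{d+2i+1-m_i}\,2^{-F(w)}.$$

The *code* of a member of $L_i$ is the concatenation of the $i$ labels on its line of descent, if these are all defined. By induction, the members of $L_i$ with any one code have total weight at most

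$$\prod_{k=1}^i2^{d+2k+1-m_k}\le2^{(d+3)i^2-n_i}.\tag{3.1}$$

Every $w_i$ has a code. These codes are the initial segments $y^{n_i}$ of a sequence $y\le_Tx$.

Let $S_i$ be the set of strings of length $n_i$ having an initial segment $u$ with $Km(u)\le|u|-i^3$. Applying Theorem 1.1(a) to the minimal such $u$ shows that $S_i$ has at most $2^{n_i-i^3}$ members. The members of $L_i$ with codes in $S_i$ can be enumerated uniformly in $i$. By (3.1), their weight is at most $4^{-i}$ once $i\ge d+5$. By (∗), $y^{n_i}\notin S_i$ for all large $i$. For these $i$ and for $n_{i-1}<n\le n_i$,

$$Km(y^n)>n-i^3\ge n-g(n).\qquad\square$$

The second result says that a typical outcome of the measure in Theorem 2.1, or of any other atomless approximately recursive measure, does compute a random sequence. By Theorem 2.1(b), the conversion cannot in general be performed by total functionals.

**Theorem 3.2.** *If $\mu$ is atomless and approximately recursive, then $\mu$-almost every sequence computes a Martin-Löf random sequence.*

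**Proof.** Take $p$ and $D$ as in (1.1). For a clopen set $A$, let $\gamma_s(A)$ be the least value of $\sum_{w\in S}p(w)$ over sets $S$ of strings of length at most $s$ whose cylinders cover $A$. Put $\gamma(A)=\inf_s\gamma_s(A)$. For an open set $G$, let $\gamma(G)$ be the supremum of $\gamma(A)$ over clopen $A\subseteq G$. Then

$$\mu(G)/D\le\gamma(G)\le\mu(G).\tag{3.2}$$

On clopen sets, $\gamma_s$ and $\gamma$ are monotone and subadditive. A clopen subset of the union of two disjoint open sets splits into a clopen subset of each. Hence $\gamma$ is also subadditive on disjoint open sets.

Fix a string $u$ and put $r=p(u)/D$, so that $\gamma([u])\ge r\ge\mu(u)/D^2$. We enumerate open sets $G_v$, one for each string $v$. Initially $G_\Lambda=[u]$ and the others are empty. At stages $s\ge|u|$ we visit triples $(v,a,w)$, where $a\in\{0,1\}$ and $|w|\le s$. Every triple is visited infinitely often.

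*Stage $s$.* Using the current sets, test whether

$$[w]\subseteq G_v\quad\text{and}\quad\gamma_s(G_{va}\cup[w])<r2^{-|v|-1}.$$

If so, add $[w]\setminus(G_{v0}\cup G_{v1})$ to $G_{va}$.

The final sets $G_{v0}$ and $G_{v1}$ are disjoint subsets of $G_v$. By compactness, $\gamma(G_v)\le r2^{-|v|}$ for $v\ne\Lambda$. We claim that

$$\forall v\quad\gamma(G_v)\ge r2^{-|v|}.\tag{3.3}$$

This holds for $\Lambda$. Suppose that it holds for $v$, but that $\gamma(G_{va})+3\eta<r2^{-|v|-1}$ for some digit $a$ and some $\eta>0$. By subadditivity, some $z\in G_v$ lies outside $G_{v0}\cup G_{v1}$. Choose an initial segment $w$ of $z$ with $[w]\subseteq G_v$ and $\mu(w)<\eta$. Let $A$ be the part of $G_{va}$ enumerated by a stage so late that $\mu(G_{va}\setminus A)<\eta$.

At every sufficiently large stage $s$, we have $\gamma_s(A)<\gamma(G_{va})+\eta$. The rest of the current $G_{va}$ is a union of cylinders of length $s$ whose $p$-values sum to less than $\eta$. Also $p(w)<\eta$. So the test succeeds at a late visit to $(v,a,w)$, after which $z\in G_{v0}\cup G_{v1}$. This contradiction proves (3.3).

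Define a partial functional by setting $\Gamma(z)=y$ when $z\in G_{y^n}$ for all $n$. Its domain is the decreasing intersection $\bigcap_n\bigcup_{|v|=n}G_v$, which has measure at least $r$ by (3.2) and (3.3). For $v\ne\Lambda$,

$$\mu(\Gamma^{-1}[v])\le\mu(G_v)\le Dr\,2^{-|v|}.$$

Thus the preimage of every $\lambda$-null set is $\mu$-null, and $\Gamma(z)$ is Martin-Löf random for almost every $z$ in the domain.

Let $R$ be the Borel set of sequences which compute a Martin-Löf random sequence. We have shown that $\mu(R\cap[u])\ge\mu(u)/D^2$ for every $u$. By Lévy's zero-one law, $\mu(R)=1$. □

## 4. Alternative definitions

Daley's first formulation uses a universal programming system $\{\varphi_i\}$ with no monotonicity condition. Here $i$ is a program for $w$ if $\varphi_i(m)=w(m)$ for $1\le m\le|w|$, and $K(w;|w|)$ is the least length of such a program. A sequence $x$ belongs to $\mathcal O^*$ if there are a partial recursive $\varphi$ and a constant $c$ such that each $\varphi(x^n)$ is a program for $x^n$ of length at most $K(x^n;n)+c$. It belongs to $\mathcal O$ if $\varphi$ can be chosen to give a correct program for every string.

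The non-recursive members of these classes exhibited in [1] are built from the halting problem. We determine exactly how much computational power is needed.

A degree is *PA* if it computes a member of every non-empty $\Pi^0_1$ class of binary sequences. Write $C$ for plain Kolmogorov complexity. By Jockusch [6] and Kjos-Hanssen, Merkle and Stephan [10, Theorem 4.1], each of the following conditions on a degree is equivalent to its being PA.

(i) It computes a bounded function $f$ such that $f(i)\ne\varphi_i(i)$ whenever $\varphi_i(i)$ is defined.

(ii) It computes a function giving, for each $l$, a string $u$ of length $l$ with $C(u)\ge l$.

The proof below adapts the counting argument of [10]. The new difficulty is that the lengths of the inferred programs may skip arbitrarily many values.

**Theorem 4.1.** *For a non-zero Turing degree $\mathbf a$, the following are equivalent:* (a) *$\mathbf a$ contains a member of $\mathcal O$;* (b) *$\mathbf a$ contains a member of $\mathcal O^*$;* (c) *$\mathbf a$ is PA.*

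**Proof.** Clearly (a) implies (b).

(b) ⇒ (c). Let $\varphi$ and $c$ witness that a non-recursive $x$ belongs to $\mathcal O^*$. Call a non-empty string $w$ a *record* if $\varphi$ gives a correct program for every non-empty $u\sqsubseteq w$, and $|\varphi(u)|<|\varphi(w)|$ for all such $u\ne w$. Its *size* is $|\varphi(w)|$, and its *rank* is the number of records which are proper initial segments of it.

The records can be enumerated together with their sizes and ranks, and rank never exceeds size. Distinct records of size $k$ are incomparable, so they have different programs. There are therefore at most $2^k$ of them. Since $K(x^n;n)$ is unbounded, $x$ passes through one record of each rank.

Fix $d\ge1$. For each $k$ and $i$, colour the records of size $k$ and rank $i$ cyclically with $0,\ldots,2^d-1$ as they appear. Call a record of rank $i$ *bad* if its colour equals $\varphi_i(i)$. For large $k$, the number of bad records of size $k$ is at most

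$$2^{k-d}+k+1\le2^{k-d+1}.$$

These records can be enumerated uniformly in $d$ and $k$. Each is specified by a self-delimiting code for $d$, followed by its position in the enumeration written with exactly $k-d+1$ digits. The value of $k$ is recovered from the length. So a bad record $w$ of large size $k$ satisfies

$$K(w;|w|)\le k-d+2\log d+O(1),$$

with a constant independent of $d$ and $k$. Choose $d$ so that the right side is less than $k-c$. Then only finitely many records on $x$ are bad. The colour of the record of rank $i$ on $x$ is a bounded function of $i$, recursive in $x$. After finitely many changes it satisfies (i).

(c) ⇒ (a). Let $z$ have degree $\mathbf a$. Put $l_1=1$. Given $l_i$, use (ii) to choose $u_i$ of length $l_i$ with $C(u_i)\ge l_i$. Let $a_i$ be the integer with binary expansion $1u_i$, and put $l_{i+1}=2a_i+z(i)$. Let $x$ be the characteristic sequence of $\{a_1,a_2,\ldots\}$. Then $x\le_Tz$. Also $z\le_Tx$, because $z(i)$ is the parity of $\lfloor\log a_{i+1}\rfloor$.

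The function $r(a)=\lfloor\lfloor\log a\rfloor/2\rfloor$ sends $a_{i+1}$ to $a_i$ and $a_1$ to 0. Let $X_a$ be the set of terms of $a,r(a),r(r(a)),\ldots$ which precede the first 0. From $a$ we can find a program of length $\log(a+1)+O(1)$ for the characteristic function of $X_a$. Given $w$, let $a$ be the position of its last 1, or 0 if there is none. Let $\psi(w)$ be the program for $X_a$ if that program agrees with $w$, and a table for $w$ otherwise. Then $\psi$ is total and always correct, and $|\psi(x^n)|\le l_i+O(1)$ for $a_i\le n<a_{i+1}$.

For such an $n$, suppose that $\pi$ is a program for $x^n$ with $|\pi|\le l_i-d$, where $d\ge1$. Given $\pi$ and $d$, run $\pi$ on $1,2,\ldots$ until the first $a$ with $\varphi_\pi(a)=1$ and $\lfloor\log a\rfloor\ge|\pi|+d$. The search stops at $a_j$ for some $j\le i$. Therefore

$$|\pi|+d\le l_j\le C(u_j)\le|\pi|+2\log d+O(1).$$

This bounds $d$ independently of $n$. Hence $K(x^n;n)\ge l_i-O(1)$, and $x\in\mathcal O$. □

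Since there are low PA degrees [7], a non-recursive member of $\mathcal O$ need not compute the halting problem. It must, however, compute a Martin-Löf random sequence. So Theorem 2.2 has no analogue for $\mathcal O$ or $\mathcal O^*$.

Two questions remain. (i) Can the degrees of members of $\mathcal O^m$ be characterized as simply as those in Theorem 4.1? (ii) Is there a non-recursive member of $\mathcal O^m$ which is recursive in the halting problem and computes no Martin-Löf random sequence?

## References

[1] R. Daley, On the inference of optimal descriptions, *Theoret. Comput. Sci.* **4** (1977) 301–319.

[2] R. Downey and D. Hirschfeldt, *Algorithmic Randomness and Complexity* (Springer, New York, 2010).

[3] P. Erdős and J. Selfridge, On a combinatorial game, *J. Combin. Theory Ser. A* **14** (1973) 298–301.

[4] P. Gács, On the relation between descriptional complexity and algorithmic probability, *Theoret. Comput. Sci.* **22** (1983) 71–93.

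[5] N. Greenberg and J. Miller, Diagonally non-recursive functions and effective Hausdorff dimension, *Bull. London Math. Soc.* **43** (2011) 636–654.

[6] C. Jockusch, Degrees of functions with no fixed points, in: *Logic, Methodology and Philosophy of Science VIII* (North-Holland, Amsterdam, 1989) 191–201.

[7] C. Jockusch and R. Soare, $\Pi^0_1$ classes and degrees of theories, *Trans. Amer. Math. Soc.* **173** (1972) 33–56.

[8] S. Kautz, *Degrees of Random Sets*, Ph.D. thesis, Cornell University (1991).

[9] M. Khan and J. Miller, Forcing with bushy trees, *Bull. Symbolic Logic* **23** (2017) 160–180.

[10] B. Kjos-Hanssen, W. Merkle and F. Stephan, Kolmogorov complexity and the Recursion Theorem, *Trans. Amer. Math. Soc.* **363** (2011) 5465–5480.

[11] M. Kumabe and A. Lewis, A fixed-point-free minimal degree, *J. London Math. Soc.* **80** (2009) 785–797.

[12] L. Levin, On the notion of a random sequence, *Soviet Math. Dokl.* **14** (1973) 1413–1416.

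[13] L. Liu, Which DNR can be minimal, arXiv:1912.09053 (2019).

[14] A. Nies, F. Stephan and S. Terwijn, Randomness, relativization and Turing degrees, *J. Symbolic Logic* **70** (2005) 515–535.

[15] M. Santha and U. Vazirani, Generating quasi-random sequences from semi-random sources, *J. Comput. System Sci.* **33** (1986) 75–87.

[16] A. Zvonkin and L. Levin, The complexity of finite objects and the development of the concepts of information and randomness by means of the theory of algorithms, *Russian Math. Surveys* **25** (1970) 83–124.

[17] Coding power of diagonally non computable functions, preprint, arXiv:2612.10667 (2026).
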